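# The Price of Robustness in Density Estimation from Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $m$ batches of $n$ samples from an unknown real distribution, and a fraction $\beta$ of the batches are adversarial. Jain and Orlitsky (2021) attained $\mathcal A_k$ distance $O(\beta\sqrt{\log(1/\beta)/n})$ in polynomial time, using polylogarithmically more samples than genuine data would require. We reduce this overhead to $O(1+\beta\log^2\min(k,n))$, a constant for small $\beta$. Our estimator also reaches the optimal accuracy $O(\beta/\sqrt n)$, allows every batch size, and runs in nearly linear time. For large batches, we show that a polynomial-time estimator with overhead of smaller order would solve a planted sparse vector problem on which all low-degree polynomials fail.

## 1. Overview

### 1.1. Robust learning from batches

When data come from many sources, some sources may be unreliable. We use the model of Qiao and Valiant (2017), as formulated by Jain and Orlitsky (2020; 2021). There are $m$ batches of $n$ samples. At least $(1-\beta)m$ of them are *good*, and their samples are drawn independently from an unknown distribution $p$. An adversary inspects the good batches, adds the remaining ones, and orders the collection arbitrarily.

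Two lower bounds apply. The adversary forces error $\Omega(\beta/\sqrt n)$ even for binary distributions (Qiao & Valiant, 2017). Without any adversary, learning a distribution on $k$ points to error $\epsilon$ takes $\Omega(k/\epsilon^2)$ samples.

For finite domains, Jain and Orlitsky (2019) gave a polynomial-time algorithm with total variation (TV) error $O(\Delta)$, where $\Delta=\beta\sqrt{\log(1/\beta)/n}$.

### 1.2. Large and continuous domains

Let $\mathcal A_k$ be the family of unions of at most $k$ real intervals, and let $\|q-p\|_{\mathcal A_k}=\sup_{S\in\mathcal A_k}|q(S)-p(S)|$. Learning in this distance is the standard route to learning structured densities. Chen, Li and Moitra (2019) gave a quasi-polynomial algorithm for it. The table shows the later progress, with $\ell$ denoting the domain size.

| | Error | Samples | Time |
|---|---|---|---|
| Chen et al. (2020) | $O(\Delta)$ | $\tilde O(k^2\log^2\ell/\Delta^2)$ | polynomial |
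| Jain & Orlitsky (2020) | $O(\Delta)$ | $\tilde O(k/\Delta^3)$ | polynomial |
| Jain & Orlitsky (2021), for $n\ge\log^C(1/\beta)$ | $O(\Delta)$ | $\tilde O(k/\Delta^2)$ | polynomial |
| This paper, for all $n$ | any $\epsilon\ge C\beta/\sqrt n$ | $O\big((1+\beta\log^2\min(k,n))\,k/\epsilon^2\big)$ | nearly linear |

### 1.3. Overview of results

The last row hides no logarithms. In particular, the optimal accuracy $O(\beta/\sqrt n)$ is reached with
$$O\big(k/\beta^2+k\log^2k/\beta\big)$$
batches, whatever their size. The first term is statistically necessary. For polynomially large batches, we show that efficient algorithms also need the second, assuming that a planted problem is hard. The upper bound is unconditional.

### 1.4. Other related works

Kamath et al. (2026) recently obtained error $O(\Delta)$ on finite domains with a sum-of-squares estimator, together with a matching statistical-query lower bound. Their adversary may also remove genuine batches, so that lower bound concerns a stronger model than the one above.

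For Gaussian means with added outliers, error $O(\beta)$ was obtained by Diakonikolas et al. (2018), and in almost linear time by Diakonikolas et al. (2023).

We borrow several ideas.

- The dyadic reduction to sparse sets, and the use of Grothendieck's inequality for them, are from Jain and Orlitsky (2021). Chen et al. (2020) used a related Haar decomposition.
- Smooth damping of outliers appears in Lai, Rao and Vempala (2016). Correcting bias by simulation is the principle of indirect inference (Gouriéroux et al., 1993). Batch splitting also appears in Kamath et al. (2026).
- Sketched matrix multiplicative weights (Arora & Kale, 2007) were used for fast filtering by Dong, Hopkins and Li (2019). Lemma 6 is a fast relative of Tropp's (2009) algorithmic Grothendieck factorization.
- Our lower bound adapts the Hilbert-matrix example for the Rademacher–Menshov inequality (Kashin & Saakyan, 1989) and a low-degree calculation of Mao and Wein (2021).

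### 1.5. Organization of the paper

Section 2 states the results. Section 3 reduces the problem to a sequence of discrete ones, Section 4 develops the filter, and Section 5 proves the upper bound. Appendix A proves the concentration lemmas and Appendix B the lower bound.

## 2. Main techniques, results, and applications

We write $N=mn$, use $\lesssim$ for inequality up to a universal constant, and abbreviate $\log^{O(1)}(2N/\delta)$ as "polylog". Arithmetic and sampling have unit cost, and $\beta$ is known.

### 2.1. Density estimation in $\mathcal A_k$ distance

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds for all $k,m,n\ge1$, $\beta\le c_0$, $\delta\in(0,1)$ and every real distribution $p$. Let $k_\delta=k+\log(1/\delta)$. A randomized algorithm running in time $N\cdot\mathrm{polylog}$ outputs a distribution $\hat p$ that, with probability at least $1-\delta$, satisfies*
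$$\|\hat p-p\|_{\mathcal A_k}\lesssim \mathcal E_k:=\frac{\beta}{\sqrt n}+\Big(1+\sqrt\beta\,\log\min(k_\delta,n)\Big)\sqrt{\frac{k_\delta}{mn}} .$$

Earlier batch filters remove few good batches and accept the resulting bias. Ours damps all batches with a smooth weight, possibly losing a small constant fraction of the good mass. It then cancels the bias by applying the same weight to simulated batches. Smoothness also lets us prove concentration without losing logarithms.

### 2.2. The remaining logarithm

Let $r=\lfloor m^{1/10}\rfloor$ and $d=kr$. In the following *planted sparse vector problem*, one observes $d$ vectors in $\mathbb R^m$.

- **Null.** They are independent standard Gaussians.
- **Planted.** A uniformly random $A\subset[m]$ of size $\beta m$ defines the unit vector $u=(1_A-\beta\mathbf 1)/\sqrt{\beta(1-\beta)m}$. Given $u$, the vectors are independent and standard Gaussian on $u^\perp$. Each has an independent component $(y+y')/\sqrt2$ along $u$. Here $y'\sim N(0,1)$, and independently $y=\pm\sqrt r$ with probability $1/(2r)$ each and $y=0$ otherwise.

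The noise $y'$ is included because noiseless versions admit lattice attacks (Zadik et al., 2022).

**Theorem 2.** *There are constants $c,C>0$ for which the following holds. Let $m\to\infty$, with $\sqrt m\le k\le m$, $m^{-1/10}\le\beta\le1/2$, $\beta m$ an integer, and $m^C\le n\le m^{O(1)}$.*

*(a) Every polynomial of degree at most $m^{1/10}$ with null mean $0$ and null variance $1$ has planted mean $o(1)$.*

*(b) Suppose a polynomial-time estimator has $\mathcal A_k$ error at most $c\sqrt\beta\,\log k\sqrt{k/(mn)}$ with probability $0.9$, for every $p$ and every adversary. Then a polynomial-time test solves the planted problem with probability $0.9-o(1)$ under each hypothesis.*

If no such test exists, all three terms of Theorem 1 are optimal for efficient algorithms in this range. We do not prove a matching bound for smaller batches.

### 2.3. Applications

Let $\mathrm{opt}_{t,j}(p)$ be the TV distance from $p$ to the $t$-piecewise degree-$j$ polynomial distributions.

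**Corollary 3.** *In the setting of Theorem 1, each of the following can be found in polynomial time with probability $1-\delta$:*

1. *a distribution within TV distance $O(\mathrm{opt}_{t,j}(p)+\mathcal E_{t(j+1)})$ of $p$;*
2. *from labeled batches, a $k$-interval classifier with excess loss $O(\mathcal E_k)$;*
3. *a $k$-element set whose probability is within $O(\mathcal E_k)$ of the largest possible.*

*Proof.* Jain and Orlitsky (2021, Sections 2.2–2.4) convert an estimate with $\mathcal A_{t(j+1)}$, $\mathcal A_{2k}$ or $\mathcal A_k$ error $\epsilon$ into these three outputs respectively, with additive loss $O(\epsilon)$. The first conversion is due to Acharya et al. (2017). Apply them to $\hat p$. ∎

## 3. Simplifications of $\mathcal A_k$-distance learning

### 3.1. Normalization

Replace $k$ by $\lceil Ck_\delta\rceil$. It then suffices that the events concerning the data fail with total probability $O(e^{-k/2})$. Each randomized subroutine will fail with probability at most $(\delta/N)^C$, and we leave these failures implicit.

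The theorem is trivial if $N\le4k/c_0$. Otherwise, if $m<k/c_0$, cut each batch into $\lceil k/(c_0m)\rceil$ equal pieces and discard the leftovers. This preserves $\beta$, and the new value of $\beta/\sqrt n$ is $O(\sqrt{k/N})$. So assume $m\ge k/c_0$. Discarding at most half of each batch, assume also that $n$ is a power of two.

Let $\bar\mu_b$ be the empirical distribution of batch $b$, and $\bar p_G$ that of all good samples. By the VC inequality, with probability $1-e^{-k}$,
$$\|\bar p_G-p\|_{\mathcal A_{2k}}\lesssim\sqrt{k/N}.\tag{1}$$
It remains to approximate $\bar p_G$. We break ties with independent random labels, and the algorithm uses only ranks. By the quantile transform, we may assume that $p$ is uniform on $[0,1]$ and that all samples are distinct.

### 3.2. Discretization

Let $D$ be the largest number $k2^j$ not exceeding $\min(kn,\sqrt{c_0kN})$. For each *level* $d=k,2k,\dots,D$, cut $[0,1]$ at the samples of ranks $\lfloor iN/d\rfloor$, $0<i<d$. This gives nested partitions into *cells* $I_1,\dots,I_d$, each holding at most $2N/d$ samples. We identify a measure with its vector of cell masses. For $z\in\mathbb R^d$, set
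$$\mathrm{err}_d(z)=\max_{S\subseteq[d],\,|S|\le2k}|z(S)-\bar p_G(S)|.$$

**Lemma 4.** *Suppose we have a vector $z_d$ for each level, and a distribution $\sigma_i$ on the samples of each last-level cell. Let*
$$e=\sup\sum_i|z_D(i)\sigma_i(R_i)-\bar p_G(R_i)|,$$
*where the sets $R_i\subseteq I_i$ comprise at most $2k$ intervals in total. Then in nearly linear time we can find a distribution $\hat p$ with $\|\hat p-\bar p_G\|_{\mathcal A_k}\lesssim e+\sum_d\mathrm{err}_d(z_d)$.*

*Proof.* Decompose the first $x$ samples greedily into first-level cells, at most one cell from each later level, and a fragment of a last-level cell. Let $F(x)$ be the sum of their estimated masses.

For a set in $\mathcal A_k$, take the alternating sum of $F$ at its endpoints. The ranks $x$ that use a given cell form an interval, so every cell has coefficient $0$ or $\pm1$. At most $2k$ coefficients per level are nonzero. The fragments in $I_i$ combine to $\pm1_{R_i}$. The error is therefore at most $e'=e+2\sum_d\mathrm{err}_d(z_d)$.

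To make $F$ monotone, let $\Gamma(x)=\max_{y\le x}F(y)-F(x)$. For $a\le b$,
$$\Gamma(b)-\Gamma(a)\le\max_{a\le y\le b}F(y)-F(b).$$
Since $\bar p_G\ge0$, the increments of $\Gamma$ over any $k$ disjoint intervals sum to at most $e'$. Applying this to the $k$ preceding gaps, and using $\Gamma\ge0=\Gamma(0)$, shows that they also sum to at least $-e'$. Thus the nondecreasing function $F+\Gamma$ has error at most $2e'$. Normalizing it adds at most $2e'$. ∎

### 3.3. Long cells

Call a level-$d$ cell *long* if its length exceeds $20/d$, and *short* otherwise.

**Lemma 5.** *With probability $1-e^{-d}$, the long cells have total length at most $64d/N$ and hold at most $7d$ samples.*

*Proof.* Call a grid interval $((i-1)/d,i/d]$ thin if it holds fewer than $N/(4d)$ good samples. By Chernoff's bound, there are $t$ thin intervals with probability at most $2^de^{-tN/(16d)}$. So with probability $1-e^{-d}$ there are at most $32d^2/N$.

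A cell contains at most eight grid intervals that are not thin. Hence thin intervals cover at least half of each long cell, which gives the length bound. It follows that there are at most $3.2d^2/N$ long cells, which gives the sample bound. ∎

Call a probability vector on $[d]$ *flat* if its entries are at most $42/d$. For the analysis, define the *ideal label* $\pi(x)$ as the index of $x$'s cell when that cell is short, and as $\lceil dx\rceil$ otherwise. Each $\pi^{-1}(i)$ is a union of at most three intervals. The law $\tilde p$ of $\pi(x)$ has entries at most $21/d$.

## 4. Filtering algorithm

### 4.1. Notation

Fix a level $d$, a size $s$, and a flat $q$, and put $\alpha=\sqrt{d/s}$. A *block* of $s$ samples with labels $i_1,\dots,i_s$ is represented by
$$X=\alpha\sum_{j=1}^s(e_{i_j}-q).$$
This is a sparse vector minus a common one. Hence weighted second-moment matrices of blocks can be applied to a vector in linear time. Define
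$$\mathcal G=\{g:\|g\|_2\le1,\ \|g\|_\infty\le1/\alpha\},\qquad \|z\|_{(s)}=\sqrt{sd}\,\max_{g\in\mathcal G}g\cdot z .$$
This norm is monotone in each $|z_i|$, and it satisfies
$$\|z\|_{(1)}=\|z\|_1,\qquad \|z\|_{(2s)}\le2\|z\|_{(s)},\qquad\sqrt s\|z\|_1\le\|z\|_{(s)}\le\sqrt{sd}\|z\|_2 .$$
Testing with $g=z\min(1/\|z\|_2,\sqrt{sd}/42)$ shows that
$$\|z\|_\infty\le42/d\ \text{ and }\ \|z\|_{(s)}\le1\quad\Longrightarrow\quad\sqrt{sd}\,\|z\|_2\le7.\tag{2}$$

For a symmetric matrix $E$, write $E[g]=g^\top Eg$ and $\|E\|_{\mathcal G}=\max_{g\in\mathcal G}|E[g]|$. Suppose that $W_{ij}=\langle a_i,b_j\rangle$, where $(\|a_i\|)_i\in\sigma\mathcal G$ and $(\|b_j\|)_j\in\sigma'\mathcal G$. Grothendieck's inequality (with constant below 2) and polarization give
$$|\langle W,E\rangle|\le4\sigma\sigma'\|E\|_{\mathcal G}.\tag{3}$$
Let $\Pi_T$ be the projection that zeroes the coordinates in $T$.

**Weights.** Let $\mathcal W_\gamma$ consist of the nonnegative functions $w(x)=\mathbb E_v\cos(v\cdot x)$, where $v$ is a symmetric random vector with
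$$\mathbb E\|v\|^2\le\gamma,\qquad\mathbb Ev_i^2\le\gamma/\alpha^2\ \text{ for all }i.$$
This class is convex, and $\mathcal W_\gamma\mathcal W_{\gamma'}\subseteq\mathcal W_{\gamma+\gamma'}$. If $\|A\|_F^2\le\gamma$ and $\|Ae_i\|^2\le\gamma/\alpha^2$ for all $i$, then
$$(1+\|Ax\|^2)^{-1}\in\mathcal W_{2\gamma}.$$
To see this, take $v\sim N(0,2tA^\top A)$ with $t$ a standard exponential variable.

Finally, let $\Phi(a,b)=\min\{2,a^2/(1+b^2)\}$. This function is bounded and $O(1)$-Lipschitz.

### 4.2. Finding the weights

**Lemma 6.** *If $\|E\|_{\mathcal G}\le\lambda$, then with polylog products by $E$ and $d\cdot\mathrm{polylog}$ further work we can find $T$ with $|T|\le d/s$ and $\|\Pi_TE\Pi_T\|\lesssim\lambda\log^2(2d)$.*

*Proof.* Let $\ell=2\lceil\log_2 2d\rceil$ and $R=\lceil C\log^2 2d\rceil$. Start with $F=E$ and repeat the following $R$ times. Put $V=F^\ell/\mathrm{tr}F^\ell$, stopping if $F=0$. Estimate its diagonal within a factor 2 by a Johnson–Lindenstrauss (JL) sketch of $F^{\ell/2}$. Let $H$ be the set of coordinates whose estimate exceeds $2Rs/d$, and replace $F$ by $\Pi_HF\Pi_H$. Each round removes at most $d/(Rs)$ coordinates.

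Suppose that $\sum_{i\in H}V_{ii}\le1/64$ in some round. Let $W=V^{1/2}\mathrm{sign}(F)V^{1/2}$. Then
$$\langle W,F\rangle=\frac{\mathrm{tr}|F|^{\ell+1}}{\mathrm{tr}|F|^\ell}\ge d^{-1/\ell}\|F\|\ge\|F\|/2 .$$
The trace norm of $W-\Pi_HW\Pi_H$ is at most $2(\sum_{i\in H}V_{ii})^{1/2}\le1/4$. By (3), $\langle\Pi_HW\Pi_H,F\rangle\le16R\lambda$. So $\|F\|\le64R\lambda$, and later rounds preserve this bound.

Otherwise every round multiplies $\mathrm{tr}F^\ell$ by at most $63/64$, because $\mathrm{tr}(\Pi_HF\Pi_H)^\ell\le\mathrm{tr}(\Pi_HF^\ell)$ by Jensen's inequality. Initially $\|E\|\le d\lambda$, so at the end $\|F\|\le\lambda$. ∎

**Lemma 7.** *Let $\nu$ be an empirical distribution of block vectors, or a difference of two, involving $N\cdot\mathrm{polylog}$ samples. Write $E(u)=\nu(u(X)XX^\top)$. Let $\gamma\le1$ and $\tau\ge1/N$, and assume:*

*(F1) $\nu\big(w(X)\Phi(\|AX\|,\|A'X\|)\big)\le\tau$ whenever $w\in\mathcal W_1$ and $\|A\|_F,\|A'\|_F\le1$.*

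*(F2) $E(u)[g]\ge-\tau$ whenever $g\in\mathcal G$ and $u\ge0$ is a member of $\mathcal W_1$ or a difference of two members.*

*Then in time $N\cdot\mathrm{polylog}$ we can find a positive $w\in\mathcal W_\gamma$, evaluated on all blocks, with $E(w)[g]\lesssim\tau/\gamma$ for all $g\in\mathcal G$.*

*Proof.* We maintain a weight $w_0$ with $\max_{\mathcal G}E(w_0)[g]\le\lambda$, starting from $w_0=1$ and $\lambda=4s^2$. While $\lambda>C_1\tau/\gamma$, an epoch halves $\lambda$. It does so by multiplying $w_0$ by a member of $\mathcal W_{O(\theta)}$, where $\theta=100\tau/\lambda$. The values of $\theta$ sum to at most $200\gamma/C_1$. So for large $C_1$, all weights below lie in $\mathcal W_\gamma$ and $\theta$ is as small as we need.

An epoch runs matrix multiplicative weights (Arora & Kale, 2007). For symmetric $F_t$ with $\|F_t\|\le\Lambda$, $\epsilon\le1$, and trace-one $U_t\propto\exp(\epsilon\sum_{t'<t}F_{t'}/\Lambda)$, its guarantee is
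$$\lambda_{\max}\Big(\sum_{t\le t_0}F_t\Big)\le\sum_{t\le t_0}\langle U_t,F_t\rangle+\epsilon\Lambda t_0+\Lambda\epsilon^{-1}\ln d .$$
Take $\Lambda=C\lambda\log^22d$, $\epsilon=\lambda/(200\Lambda)$ and $t_0=\lceil\epsilon^{-2}\ln2d\rceil$. The exponent has polylog norm. So the normalized square $U$ of a Taylor polynomial of polylog degree approximates $U_t$ within $\lambda/(100\Lambda)$ in trace norm.

With $c$ a small constant, round $t$ has three steps.

1. Estimate the diagonal of $U$ within a factor 2, and let $H$ be the set where the estimate exceeds $cs/d$. Then $|H|\le2d/(cs)$, and $U'=\Pi_HU\Pi_H$ has diagonal at most $2cs/d$.
2. Let $A=\sqrt\theta\,U^{1/2}\Pi_H$. Compute a JL sketch $A'$ that preserves $\|Ax\|^2$ within a factor 2 on all blocks and basis vectors. Put $w_t=w_0/(1+\|A'x\|^2)$.
3. By (F2) for $w_t$ and for $w_0-w_t$, we have $\|E(w_t)\|_{\mathcal G}\le2\lambda$. Apply Lemma 6 to get a set $T'$. Put $T_t=H\cup T'$ and $F_t=\Pi_{T_t}E(w_t)\Pi_{T_t}$, so that $\|F_t\|\le\Lambda$.

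By (F1), $\langle U',E(w_t)\rangle\le\tau/\theta=\lambda/100$. Also,
$$U'-\Pi_{T'}U'\Pi_{T'}=(I-\Pi_{T'})U'+\Pi_{T'}U'(I-\Pi_{T'}).$$
Since $|T'|\le d/s$, inequality (3) applies to each summand with $\sigma\sigma'=\sqrt{2c}$. For small $c$ this gives $\langle U_t,F_t\rangle\le3\lambda/100$. Hence the average of the $F_t$ is at most $(4\lambda/100)I$.

It remains to control the removed coordinates. Let $h=1_{T_t}/\alpha$, which has norm $O(1)$, and put
$$\tilde w_t=w_t/(1+\theta(h\cdot x)^2).$$
Split $g\in\mathcal G$ into $g_1=\Pi_{T_t}g$ and $g_2=g-g_1$. The number of samples that a block has in $T_t$ is $h\cdot X+sq(T_t)$. Therefore
$$|g_2\cdot X|\le|h\cdot X|+2sq(T_t)\le|h\cdot X|+O(1).$$
It follows that $\theta(g_2\cdot X)^2\le2(1+\theta(h\cdot X)^2)$, so (F1) gives $E(\tilde w_t)[g_2]\le\lambda/100$. By (F2), $E(\tilde w_t)[g_1]\le F_t[g]+\tau$ and $E(\tilde w_t)[g_1-g_2]\ge-\tau$. The parallelogram identity now gives
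$$E(\tilde w_t)[g]\le2F_t[g]+\lambda/50+3\tau .$$
The average of the $\tilde w_t$ thus satisfies the invariant with $\lambda/10+3\tau\le\lambda/2$, and it becomes the next $w_0$.

There are $O(\log N)$ epochs, each using polylog matrix–vector products. ∎

### 4.3. Essential properties of good blocks

The cells depend on the data, so concentration must hold for all partitions at once.

Let $\mathcal U(r,\ell,a)$ consist of the functions $\sum_{j\le r}a_j1_{J_j}$, where the $J_j$ are disjoint intervals of length at most $\ell$ and $\sum_j a_j^2\le a^2$. Put $\mathcal H=\mathcal U(6d,42/d,\sqrt{6d})$. For a block $x_1,\dots,x_s$, define
$$Z_h=s^{-1/2}\sum_j\Big(h(x_j)-\int h\Big),\qquad\mathcal Z=\{Z_h+t:h\in\mathcal H,\ |t|\le42\}.$$
Let $\mathcal Y\subseteq\mathcal Z$ be the subclass with $\|h\|_\infty\le\sqrt s$.

Write $P$ for expectation over a good block and $\hat P$ for the average over the good blocks. By Bernstein's inequality, members of $\mathcal Y$ have uniformly subexponential tails. Given $\xi\le1/2$, let $[Y]$ denote $Y$ clipped to $[-L,L]$. We choose $L=C\log(1/\xi)$ so that
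$$P(Y^21_{|Y|>L})\le\xi^2,\qquad Pe^{c|Y-[Y]|}\le1+\xi^2 .\tag{4}$$

Call a labeling $\pi:[0,1]\to[d]$ and a flat $q$ *admissible* if:

- each $\pi^{-1}(i)$ is a union of at most three intervals;
- the law $p_\pi$ of the label is flat;
- $\|q-p_\pi\|_{(s)}\le1$.

For $X$ formed from an admissible pair, (2) shows that $v\cdot X\in\mathcal Z$ for unit $v$, and $g\cdot X\in\mathcal Y$ for $g\in\mathcal G$.

**Lemma 8.** *Take $M$ independent good blocks, with $d\le2\xi^2M$. With probability $1-O(e^{-\xi^2M})$, the following hold for all admissible pairs, $\gamma\le1$, $w\in\mathcal W_\gamma$, $Y\in\mathcal Y$, $j\in\{1,2\}$ and $\|A\|_F,\|A'\|_F\le1$:*

*(a) $|(\hat P-P)[Y]^j|\lesssim\xi$ and $\hat P|Y-[Y]|\lesssim\xi^{4/3}$;*

*(b) $|(\hat P-P)(1-w(X))[Y]^j|\lesssim\gamma^{1/6}\xi+\xi^{4/3}$;*

*(c) $|(\hat P-P)\,w(X)\Phi(\|AX\|,\|A'X\|)|\lesssim\xi$.*

The proof is in Appendix A. Next we compare $P$ with the expectation $Q$ over blocks whose labels are drawn from $q$.

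**Lemma 9.** *Take an admissible pair with $\|q-p_\pi\|_{(s)}\le\eta$. Let $w,A,A'$ be as above, and let $Y=g\cdot X$ with $g\in\mathcal G$. Then*
$$|(P-Q)wY^2|+|(P-Q)w\,\Phi(\|AX\|,\|A'X\|)|\lesssim\eta,\qquad|(P-Q)(1-w)Y|\lesssim\sqrt\gamma\,\eta .$$
*Moreover, $P(1-w\mid x_1)\lesssim\gamma$.*

*Proof.* Switch the labels from $p_\pi$ to $q$ one at a time. Write $X=X'+\alpha e_i$, where $i$ is the label being switched. Flatness and (2) give $\mathbb EX'X'^\top\preceq CI$. In particular, $\mathbb E(1-w(X'))\lesssim\gamma$.

For a statistic $F$, let $f_i=\mathbb E[F(X'+\alpha e_i)-F(X')]$. The switch changes its mean by $f\cdot(p_\pi-q)$ up to sign. If $f\in\kappa\alpha\mathcal G$, this is at most $\kappa\eta/s$.

Let $\omega_i=\alpha\mathbb E|v_i|$ and $y_i=\alpha|g_i|$, so that $\omega\in\sqrt\gamma\,\alpha\mathcal G$ and $y\in\alpha\mathcal G$. For the three statistics, $|f_i|$ is respectively at most a constant times
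$$\omega_i+y_i,\qquad\min\{1,\ \omega_i+\alpha\|Ae_i\|+\alpha\|A'e_i\|\},\qquad\omega_i+\gamma y_i .$$
Summing over the $s$ switches proves the displayed bounds. The last claim follows from $1-w(X)\le\mathbb E_v[(v\cdot X')^2+\alpha^2v_i^2]$. ∎

### 4.4. Correcting the bias

Let $s_d$ be the largest power of two not exceeding $\min(n,c_0N/d)$. Set
$$\xi=\sqrt{ds_d/N},\qquad\eta=K(\beta+\xi),\qquad\gamma=\Big(\frac{\beta+\xi^2}{\eta}\Big)^{3/4},\qquad\zeta=(\beta+\xi^2)^{1/8}\eta^{7/8}.$$
We choose the constant $K$ large, and then $c_0$ small enough that $\eta\le1$. Note that
$$\zeta=\gamma^{1/6}\eta=\sqrt{(\beta+\xi^2)\eta/\gamma},\qquad\max(\beta,\xi^{9/8})\le\zeta\le K^{-1/8}\eta .$$

**Algorithm for level $d$.** Start with $q$ equal to the cell frequencies of all the samples. For $s=1,2,4,\dots,s_d$, do the following.

1. Cut the batches into blocks of size $s$, and let $\nu_+$ be the empirical distribution of their vectors. Let $\nu_-$ be that of $(N/s)\cdot\mathrm{polylog}$ blocks simulated from $q$.
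2. Apply Lemma 7 to $\nu_+-\nu_-$ with $\tau=C\eta$, obtaining $w\in\mathcal W_\gamma$.
3. Set $z=q+(sd)^{-1/2}\big(\nu_+(wX)+\nu_-((1-w)X)\big)$.
4. If $s<s_d$, clip the entries of $z$ to $[0,21/d]$, normalize, and call the result $q$.

Write $\nu_+=\nu_0+\nu_1$, where $\nu_0$ comes from the good blocks that avoid long cells. On those blocks the actual and ideal labels agree. By Lemma 5, $\nu_1$ has mass at most $\beta+7\xi^2$. In the rest of this section, $P$ and $\hat P$ use ideal labels.

**Lemma 10.** *With probability $1-O(e^{-d/2})$, every iteration starts with a flat $q$ satisfying $\|q-\tilde p\|_{(s)}\le\eta$. Moreover, for all $g\in\mathcal G$ and $Y\in\mathcal Y$,*
$$\|z-\bar p_G\|_{(s)}\lesssim\zeta,\qquad\nu_1(w|g\cdot X|)\lesssim\zeta,\qquad\nu_0(wY)=P(wY)+O(\eta).$$

*Proof.* The constants in this proof do not depend on $K$. Apply Lemma 8 to the good blocks of each size $s$. The failure probabilities $O(e^{-ds_d/(2s)})$ sum to $O(e^{-d/2})$.

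Lemma 8 also applies to the simulated blocks, by cutting $[0,1]$ into intervals of lengths $q_i$. These blocks have covariance $O(I)$, and $\|X\|/\sqrt d$ has a sub-Gaussian tail by bounded differences. Truncation and the matrix Bernstein inequality therefore give $\|(\nu_--Q)XX^\top\|\le\xi$. With (4) and Lemma 8(a), this yields
$$\nu_-(Y^2-[Y]^2)\lesssim\xi\qquad\text{for }Y=g\cdot X,\ g\in\mathcal G.\tag{5}$$

Relabeling one sample changes $g\cdot X$ by at most 2. Hence
$$\hat P(g\cdot X)=\sqrt{sd}\,g\cdot(\bar p_G-q)+O(\xi^2).\tag{6}$$
Taking $q=\tilde p$ here and using Lemma 8(a) gives $\|\bar p_G-\tilde p\|_{(s)}\lesssim\xi$. The initial $q$ is flat and within $2\beta$ of $\bar p_G$ in $\ell_1$. So the invariant holds for $s=1$. Assume that it holds for $s$.

*The filter applies.* Condition (F1) follows from Lemmas 8(c) and 9. For $0\le u\le1$ and $Y\in\mathcal Y$, we have $\hat P[Y]^2\lesssim1$, and hence
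$$\nu_0(u[Y]^j)=\hat P(u[Y]^j)+O(\beta+L^2\xi^2).\tag{7}$$
Let $u$ be as in (F2) and $Y=g\cdot X$. We pass from $\nu_0$ to $\hat P$, $P$, $Q$ and $\nu_-$ in turn, using (7), Lemma 8, (4), Lemma 9 and (5). This gives
$$\nu_0(uY^2)\ge\nu_0(u[Y]^2)\ge\nu_-(uY^2)-O(\eta),\tag{8}$$
which implies (F2).

*The update is accurate.* Lemma 7 and (8) give $\nu_1(w(g\cdot X)^2)\lesssim\eta/\gamma$. By Cauchy–Schwarz, $\nu_1(w|g\cdot X|)\lesssim\zeta$. By (7), (4) and Lemma 8, every $Y\in\mathcal Y$ satisfies
$$\nu_0(wY)=\hat PY-P((1-w)Y)+O(\zeta)=P(wY)+O(\eta).$$
For $Y=g\cdot X$, we similarly have $\nu_-((1-w)Y)=Q((1-w)Y)+O(\zeta)$. Therefore
$$\sqrt{sd}\,g\cdot(z-q)=\hat PY+(Q-P)((1-w)Y)+O(\zeta).$$
Lemma 9 and (6) now give $\|z-\bar p_G\|_{(s)}\lesssim\zeta$.

*The invariant persists.* We have $\epsilon:=\|z-\tilde p\|_{(s)}\lesssim K^{-1/8}\eta$. Clipping does not increase this distance, and it leaves a total mass within $\epsilon/\sqrt s\le1/2$ of one. So the normalized vector is flat. A flat vector has $(s)$-norm at most $7\sqrt s$, so normalization adds at most $7\epsilon$. The new $q$ thus satisfies $\|q-\tilde p\|_{(2s)}\le16\epsilon\le\eta$ for large $K$. ∎

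## 5. Proof of Theorem 1

We supply the inputs of Lemma 4. Constants may now depend on $K$ and $c_0$. Blocks are whole batches, so $s=n$. If $|S|\le2k$, then $g_S=1_S/\sqrt{2k}$ lies in $\mathcal G$, because $d\le kn$. Put $\kappa=k/m$.

### 5.1. Coarse levels

For $d\le c_0m$ we have $s_d=n$ and $\xi^2=d/m$. Let $z_d$ be the final $z$ of Section 4.4. Since $\zeta\lesssim\beta+\beta^{1/8}\xi^{7/8}+\xi^{9/8}$, testing with $g_S$ gives
$$\sqrt n\;\mathrm{err}_d(z_d)\lesssim\sqrt{k/d}\;\zeta\lesssim(k/d)^{1/2}\beta+(k/d)^{1/16}\beta^{1/8}\kappa^{7/16}+(d/m)^{1/16}\sqrt\kappa .$$
Each term is geometric in the level, and $\beta^{1/8}\kappa^{7/16}\le\beta+\sqrt\kappa$. The coarse levels therefore contribute $O(\beta/\sqrt n+\sqrt{k/N})$ in total.

### 5.2. Middle and fine levels

The next lemma is proved in Appendix A.

**Lemma 11.** *For a constant $c_1>0$, with probability $1-O(e^{-k})$, every level $d>c_0m$ satisfies:*

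*(a) $\hat P|\bar\mu_b(S)-p(S)|\lesssim(m/d)^{1/4}\sqrt{k/N}$ for each union $S$ of at most $2k$ short cells;*

*(b) if $d\le m^5$, then $\hat P\min(2,R|Z_h|)\le1/5$ for all $h\in\mathcal H$ and $0\le R\le c_1\sqrt{m/d}$.*

By Lemma 5, the long cells together add only $O(d/N)$ to (a).

**Middle levels, $c_0m<d\le m^5$.** Lemma 10 and (2) give a flat $q$ with $\|q-\tilde p\|_2\lesssim N^{-1/2}$. Form the vectors $X_b$ of the whole batches using this $q$. Their empirical distribution trivially satisfies (F1) and (F2) with $\tau=2$. Apply Lemma 7 with $\gamma=c_2m/d$, for a small constant $c_2$. Put $w_b=w(X_b)$ and
$$z_d=\sum_bw_b\bar\mu_b\Big/\sum_bw_b .$$

We first show that $\sum_bw_b\ge m/4$. With ideal labels, $v\cdot X=\|v\|Z_h+O(\|v\|\sqrt{d/m})$ for some $h\in\mathcal H$. Relabeling moves at most $7d$ samples, and at most $4N/d$ of them enter or leave any one label. By Cauchy–Schwarz, the average absolute change in $v\cdot X_b$ is
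$$O(\alpha\|v\|\sqrt N/m)=O(\|v\|\sqrt{d/m}).$$
By Lemma 11(b), the average of $1-w_b$ over the good batches is then at most
$$1/5+2\Pr\big(\|v\|>c_1\sqrt{m/d}\big)+O\big(\sqrt{\gamma d/m}\big).$$
This is at most $1/2$ for small $c_2$, which proves the claim.

Now let $|S|\le2k$. We have $\bar\mu_b(S)-q(S)=\sqrt{2k/(nd)}\,g_S\cdot X_b$. By Cauchy–Schwarz and Lemma 7,
$$\frac1m\sum_{b\text{ adversarial}}w_b|\bar\mu_b(S)-q(S)|\lesssim\sqrt{\frac k{nd}}\sqrt{\frac{\beta d}m}=\sqrt{\frac{\beta k}N}.$$
Also $|q(S)-p(S)|\lesssim\sqrt{k/N}+d/N$, and this enters with total weight $O(\beta)$. Lemma 11(a) bounds both the good batches' contribution and $|\bar p_G(S)-p(S)|$. Thus
$$\mathrm{err}_d(z_d)\lesssim\big(\sqrt\beta+(m/d)^{1/4}\big)\sqrt{k/N}+d/N .$$

**Fine levels, $d>m^5$.** Let $z_d(i)$ be the median of $\bar\mu_b(I_i)$ over all batches. These medians can be computed from the nonzero counts alone. At least $m/4$ good batches are as far from $p(I_i)$ as the median is. Apply Lemma 11(a) to each of the at most $2k$ cells and use $k\le m$. This gives
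$$\mathrm{err}_d(z_d)\lesssim(m^5/d)^{1/4}\sqrt{k/N}+d/N .$$

**Summing.** Since $D/N\le\sqrt{k/N}$, all terms other than $\sqrt{\beta k/N}$ sum geometrically to $O(\sqrt{k/N})$. There are $O(\log\min(m,n))$ middle levels. Moreover $\log m=\log k+\log(1/\kappa)$, and
$$\sqrt{\beta\kappa}\log(1/\kappa)\le\beta+\kappa\log^2(1/\kappa)\lesssim\beta+\sqrt\kappa .$$
Therefore $\sum_d\mathrm{err}_d(z_d)\lesssim\mathcal E_k$.

### 5.3. Inside the last cells

If $kn>c_0m$, then $D\gtrsim\sqrt{kN}$. Any choice of the $\sigma_i$ gives $e\lesssim\mathrm{err}_D(z_D)+k/D\lesssim\mathcal E_k$.

Otherwise $D=kn$ is a coarse level. Let $w$ be its final weight and put $\omega=\frac1m\sum_bw(X_b)\bar\mu_b$. Take $\sigma_i=\omega(\cdot\mid I_i)$. Fix sets $R_i$ as in Lemma 4, and let $S$ be the set of short cells that they meet.

Let $f$ be a step function supported on $S$, with $|f|\le1$ and at most $6k$ pieces, each inside a cell. Then $Y=n\bar\mu_b(f)$ belongs to $\mathcal Y$, and $|Y|\le n\bar\mu_b(S)\lesssim1+|g_S\cdot X_b|$. Lemma 10 gives
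$$\omega(f)=P\big(w\,\bar\mu_b(f)\big)+O(\eta/n).\tag{9}$$
With $f_i=1_{R_i}-p(R_i\mid I_i)1_{I_i}$, we have
$$|p(I_i)\sigma_i(R_i)-p(R_i)|\le2|\omega(f_i)|+\big(p(I_i)-2\omega(I_i)\big)_+ .$$
Both terms on the right sum over $i\in S$ to $O(\eta/n)$, for the following reasons.

- For $f=\sum_i\pm f_i$, the expectation in (9) vanishes. Indeed, $w$ depends only on the labels, and $f$ has mean zero given the label.
- For $f=1_{S'}$ with $S'\subseteq S$, the last claim of Lemma 9 shows that the expectation is at least $(1-O(\gamma))p(S')\ge p(S')/2$.

Adding the long cells and using (1), we get
$$e\lesssim\mathrm{err}_D(z_D)+\sqrt{k/N}+D/N+\eta/n .$$
Here $\eta/n\lesssim\beta/n+\sqrt{k/N}$, so again $e\lesssim\mathcal E_k$.

Lemma 4 and (1) now give the error bound. The failure probabilities sum to $O(e^{-k/2})$. The running time is dominated by $O(\log^2N)$ calls to Lemma 7. ∎

## Appendix A. Concentration

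We use symmetrization, contraction, and Talagrand's inequality in the following form (Klein & Rio, 2005). Let $W$ be a supremum of absolute values of sums of independent centered terms. Suppose each term is bounded by $b$ and each sum has variance at most $\sigma^2$. Then $W\lesssim\mathbb EW+\sigma\sqrt t+bt$ with probability $1-e^{-t}$.

**Lemma 12.** *Take $M$ good blocks of size $s$, and let $\ell\ge1/(Ms)$. The Rademacher average of $\{Z_h:h\in\mathcal U(r,\ell,a)\}$ is $O(a(r\ell)^{1/4}/\sqrt M)$. Over any subclass with $\|h\|_2\le\sigma$,*
$$\mathbb E\sup_h\hat P|Z_h|\lesssim\sigma+a(r\ell)^{1/4}/\sqrt M .$$
*If also $\|h\|_\infty\le b$, then with probability $1-e^{-t}$ the supremum obeys this bound with $\sigma\sqrt{t/M}+bt/(M\sqrt s)$ added.*

*Proof.* Let $W(J)$ be the sum of $1_J(x)-|J|$ over all samples $x$, each multiplied by its block's random sign. If $|J|\ge1/(Ms)$, then $\mathbb EW(J)^4\lesssim(Ms|J|)^2$.

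Each $J_j$ splits into at most two dyadic intervals of each length $\lambda\in[1/(Ms),\ell]$, and at most two fragments. Each fragment lies in a dyadic interval whose length is in $[1/(Ms),2/(Ms))$. The fragments in one such interval have total $|W|$ at most its sample count plus 2. Minkowski's inequality gives
$$\mathbb E\sup\Big(\sum_jW(J_j)^4\Big)^{1/4}\lesssim\sum_\lambda(M^2s^2\lambda)^{1/4}+(Ms)^{1/4}\lesssim(M^2s^2\ell)^{1/4}.$$
The coefficients $a_j$ have $\ell_{4/3}$ norm at most $r^{1/4}a$. Hölder's inequality and division by $M\sqrt s$ prove the first claim.

The second claim follows by symmetrization and contraction. For the third, write $\hat P|Z_h|$ as a maximum over block signs, and apply Talagrand's inequality to the individual samples. ∎

**Proof of Lemma 8.**

*Nets.* For $V=Z_h+t$, define $V_i$ as follows. Shrink the intervals of $h$ to the grid of spacing $4^{-i}/d$. Round $t$ and the coefficients toward zero, to multiples of $2^{-i}$. This preserves $\mathcal Z$ and $\mathcal Y$, leaves $e^{O(d(i+1))}$ possibilities, and gives $\|V-V_i\|_{L^2(P)}\lesssim2^{-i}$.

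Stop at $I=\lceil2\log_2(1/\xi)\rceil$. Then $V-V_I=Z_{h'}+Z_{h''}+O(\xi^2)$, where
$$h'\in\mathcal U(6d,42/d,\xi^2\sqrt{6d}),\qquad h''\in\mathcal U(12d,2\xi^2/d,\sqrt{12d}).$$
Both functions have $L^2$ norm $O(\xi^2)$ and sup norm at most $\|h\|_\infty$. With the required probability, we therefore have, uniformly,
$$\hat P|Y-Y_I|\lesssim\xi^{3/2},\qquad\hat P\min(1,|V-V_I|)\lesssim\xi^{3/2}.\tag{10}$$
The first bound is Lemma 12 with $t=\xi^2M$. The second uses its expectation bound and Talagrand's inequality over blocks.

By (4), Chernoff's bound and a union bound, $\hat P|Y_I-[Y_I]|\lesssim L\xi^2$ for all $Y_I$. With (10), this proves the second part of (a).

*Chaining.* Fix $R=2^l\in[\xi,2/\xi]$. Let $F=(1-\cos RV)[Y]^j$, and form $F_i$ from $V_i$ and $Y_i$. We use two inequalities:
$$\|\cos RV-\cos RV'\|_4\lesssim(R\|V-V'\|_2)^{1/2},\qquad\|Y-Y'\|_8\lesssim\|Y-Y'\|_2^{1/8}.$$
The second follows from Cauchy–Schwarz and the subexponential tails. Hölder's inequality then gives $\|F_0\|_2\lesssim\sqrt R$ and $\|F_i-F_{i-1}\|_2\lesssim\sqrt R\,2^{-i/8}$. All these functions are bounded by $4L^2$.

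Apply Bernstein's inequality to $F_0$ and to each link, with exponent $C(i+1+|l|)\xi^2M$. This pays for a union bound over the nets, over $i$ and over $l$. Summing the links and adding the remainder (10) gives
$$|(\hat P-P)F|\lesssim\xi\sqrt{R(1+|l|)}+L^4\xi^2+(1+R)L^2\xi^{3/2}\lesssim\xi\,(R^{1/3}+R^2+\xi^{1/3}).$$
The final bound extends to every $R\ge0$. For $R\le1/\xi$, round $R$ up and rescale $V$. For $R>1/\xi$, use $|F|\le2L^2$. Averaging over $v$, with $R=\|v\|$, proves (b). The same chaining with $F=[Y]^j$ completes (a).

*Part (c).* We have $\|AX\|=\sqrt{\pi/2}\,\mathbb E|v\cdot X|$ for $v\sim N(0,A^\top A)$. So each of $1-w(X)$, $\|AX\|$ and $\|A'X\|$ is a constant times an average of functions $\varphi(RV)$. Here $\varphi\in\{1-\cos,|\cdot|\}$, $V\in\mathcal Z$ and $\mathbb ER^2\le1$.

Round $R$ up to $2^l$ with $l\ge0$. By Markov's inequality, contraction and Lemma 12, each of the three classes has Rademacher average $\lesssim\sum_l4^{-l}2^l\xi\lesssim\xi$. The vector contraction inequality (Maurer, 2016) bounds the Rademacher average of an $O(1)$-Lipschitz function of three classes by a constant times the sum of theirs. Symmetrization and bounded differences finish the proof. ∎

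**Proof of Lemma 11.** For (a), apply Lemma 12 with $s=n$, $r=2k$, $\ell=20/d$, $a=\sqrt{2k}$, $\sigma^2=40k/d$, $b=1$ and $t=\sqrt{kd}$. After division by $\sqrt n$, the bound is
$$O\big(\sqrt{m/d}+(k/d)^{1/4}+\sqrt{d/N}\big)\sqrt{k/N}.$$
This suffices, because $k\le m\lesssim d$ and $d^2\le kN$. The failure probabilities sum to $O(e^{-k})$.

For (b), take $R=c_1\sqrt{m/d}$. By Lemma 12, the expected supremum is at most $1/10$ for small $c_1$. Bounded differences gives failure probability $e^{-\Omega(m)}$ at each of $O(\log m)$ levels. The total is $O(e^{-k})$, since $m\ge k/c_0$. ∎

## Appendix B. Proof of Theorem 2

**(a)** Let $h_\ell$ be the orthonormal Hermite polynomials, and put
$$a_\ell=\mathbb Eh_\ell\big((y+y')/\sqrt2\big)=2^{-\ell/2}\,\mathbb Eh_\ell(y).$$
Then $a_0=1$ and $a_1=a_2=a_3=0$. The Hermite recurrence gives $|h_\ell(x)|\le(1+|x|)^\ell$, so $a_\ell^2\le(4r)^\ell$.

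For a standard Gaussian $g$, we have $\mathbb Eh_\ell(u\cdot g)h_{\ell'}(u'\cdot g)=1_{\ell=\ell'}\langle u,u'\rangle^\ell$. Hence the part of the likelihood ratio of degree at most $m^{1/10}$ has squared norm
$$\sum_{t\le m^{1/10}}\mathbb E\langle u,u'\rangle^t\cdot[x^t]\Big(\sum_\ell a_\ell^2x^\ell\Big)^d,$$
where $u'$ is an independent copy of $u$ and $[x^t]$ extracts a coefficient.

By Hoeffding's inequality for sampling without replacement, $\|\langle u,u'\rangle\|_{L^t}\lesssim\sqrt{t/(\beta m)}\le m^{-2/5}$. The sum is therefore at most $(1+O(m^{-6/5}))^d$. This is $1+o(1)$, since $d\le m^{11/10}$. Cauchy–Schwarz gives (a).

**(b)** *An orthogonal matrix with large partial sums.* For $i,j\in[r]$, put $t=i-j-\frac12$ and
$$H_{ij}=\frac1{r\sin(\pi t/r)}=\frac{-\mathrm i}{r}\sum_{l=0}^{r-1}e^{2\pi\mathrm i(l+1/2)t/r}.$$
The second expression factors $H$ into unitary matrices, so $H$ is orthogonal. For $j\le r/2$, the bound $\sin x\le x$ gives
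$$\sum_{i>j}H_{ij}\ge\pi^{-1}\ln(r/2).\tag{11}$$
Let $\bar H$ be block diagonal with $k$ copies of $H$.

*Gaussian rows.* Arrange the observations as the columns of an $m\times d$ matrix, and let $a^2=\beta/((1-\beta)m)$. Add one common vector drawn from $N(0,a^2I_d)$ to every row. Then apply $\bar H$ to each row.

Under the null, the rows are independent $N(\mu,I_d)$ given $\mu$, where $\mu\sim N(0,a^2I_d)$.

In the planted case, condition on $A$ and on the vector $\sigma\in\mathbb R^d$ of components along $u$. Before the rotation, column $i$ has mean $\sigma_iu$ and covariance $I-uu^\top+a^2\mathbf 1\mathbf 1^\top$. Outside $A$, every entry of $u$ equals $-a$. So the final rows outside $A$ are independent $N(\mu,I_d)$, with $\mu=-a\bar H\sigma$.

*Batches.* Let bars denote coordinate averages, and put $p_i=1/d+(\mu_i-\bar\mu)/\sqrt{nd}$. Map each row $Y$ to the vector
$$(n/d)\mathbf 1+\sqrt{n/d}\,(Y-\bar Y\mathbf 1).$$
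Round its first $d-1$ entries, and choose the last so that they sum to $n$. Output a randomly ordered batch with these counts, or an arbitrary batch if a count is negative.

For a row distributed as $N(\mu,I_d)$, the unrounded vector is Gaussian with mean $np$ and the covariance of the uniform multinomial. With probability $1-o(1)$, every $dp_i$ is $1\pm m^{O(1)}/\sqrt n$. Changing to the covariance of the $p$-multinomial therefore costs $m^{O(1)}/\sqrt n$ in TV distance.

A multinomial with comparable cell probabilities is within $d^{O(1)}/\sqrt n$ of the rounded Gaussian with the same mean and covariance (Carter, 2002). So for large $C$, the output is within $o(1)$ of a valid instance with distribution $p$. In the planted case, the adversary draws the batches in $A$ from their conditional law given the others.

*Separation.* Let $p_0$ be uniform on $[d]$. Each statement below holds with probability $1-o(1)$.

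By Dudley's bound for VC classes and Gaussian concentration, a standard Gaussian vector has sums $O(\sqrt{kd})$ over all sets in $\mathcal A_k$. Under both hypotheses, $d|\bar\mu|\le a\sqrt{kd}$ by Chebyshev's inequality. Thus under the null,
$$\|p-p_0\|_{\mathcal A_k}\lesssim a\sqrt{k/n}.$$

In the planted case, $\Omega(k)$ of the $k$ coordinate groups contain exactly one nonzero $y$, which is negative and lies in the first half of the group. In each such group, choose the interval given by (11). The Gaussian part of $\sigma$ and the centering are bounded as above. Hence
$$\|p-p_0\|_{\mathcal A_k}\ge\frac{\Omega(ak\sqrt r\log r)-O(a\sqrt{kd})}{\sqrt{nd}}\gtrsim\sqrt\beta\,\log m\,\sqrt{\frac k{mn}} .$$
For small $c$, thresholding $\|\hat p-p_0\|_{\mathcal A_k}$ distinguishes the two hypotheses. This quantity can be computed by dynamic programming. ∎

## References

- Acharya, Diakonikolas, Li & Schmidt. 2017. Sample-optimal density estimation in nearly-linear time. *SODA*.
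- Arora & Kale. 2007. A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- Carter. 2002. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*.
- Chen, Li & Moitra. 2019. Efficiently learning structured distributions from untrusted batches. arXiv:1911.02035.
- Chen, Li & Moitra. 2020. Learning structured distributions from untrusted batches: faster and simpler. arXiv:2002.10435.
- Diakonikolas, Kamath, Kane, Li, Moitra & Stewart. 2018. Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*.
- Diakonikolas, Kane, Pensia & Pittas. 2023. Near-optimal algorithms for Gaussians with Huber contamination. arXiv:2312.01547.
- Dong, Hopkins & Li. 2019. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.
- Gouriéroux, Monfort & Renault. 1993. Indirect inference. *Journal of Applied Econometrics*.
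- Jain & Orlitsky. 2019. Optimal robust learning of discrete distributions from batches. arXiv:1911.08532.
- Jain & Orlitsky. 2020. A general method for robust learning from batches. arXiv:2002.11099.
- Jain & Orlitsky. 2021. Robust density estimation from batches: the best things in life are (nearly) free. *ICML*.
- Kamath, Majid, Moitra, Mouzakis & Ullman. 2026. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
- Kashin & Saakyan. 1989. *Orthogonal Series*. AMS.
- Klein & Rio. 2005. Concentration around the mean for maxima of empirical processes. *Annals of Probability*.
- Lai, Rao & Vempala. 2016. Agnostic estimation of mean and covariance. *FOCS*.
- Mao & Wein. 2021. Optimal spectral recovery of a planted vector in a subspace. arXiv preprint.
- Maurer. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.
- Qiao & Valiant. 2017. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
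- Tropp. 2009. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*.
- Zadik, Song, Wein & Bruna. 2022. Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
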